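# Tight Size Bounds for Cut-Generating Linear Programs for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli, Letchford and Miller showed that a superclass of the replicated circulant inequalities for the *Simple Plant Location Problem* can be separated by linear programming. With $m$ facilities and $n$ clients, their linear programs have $O(m^2n^2)$ constraints in total. We prove that, when $m$ and $n$ are polynomially related, this is optimal up to a constant factor. The lower bound holds for every valid superclass, and for all cut-generating linear programs whose feasible regions do not depend on the point being separated. In the same setting, the optimal size is $\Theta(mn^2\min\{m,n\})$ for the 3-client inequalities, and $\Theta((mn)^K)$ for the $(p,q)$ inequalities with $\lceil p/q\rceil\le K$, for each fixed $K\ge2$. For the aggregated mixed-integer rounding inequalities, it is superpolynomial even when $\lceil p/q\rceil=2$. No complexity assumption is used.

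**Keywords:** facility location; disjunctive programming; extended formulations

## 1 Introduction

An instance of the *Simple Plant Location Problem* (SPLP) has a set $I$ of $m$ facilities, a set $J$ of $n$ clients, opening costs $f_i\ge0$ and assignment costs $c_{ij}\ge0$. In the model of Balinski [3], one minimises $\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}$ over the binary solutions of

$$\sum_{i\in I}x_{ij}=1\quad(j\in J),\qquad 0\le x_{ij}\le y_i\le1\quad(i\in I,\ j\in J).\tag{1}$$

We write $Q_0$ for the polytope (1), and $P(m,n)$ for its integer hull.

Galli, Letchford and Miller [11] gave separation algorithms for several families of cutting planes for $P(m,n)$. To handle the replicated circulant inequalities, they pass to a larger family, which can be separated by linear programs (LPs). They observe that these LPs are probably too big for practical use. One may hope that a better superclass, or better auxiliary variables, would give smaller LPs. We show that, asymptotically, this is impossible.

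By a *formulation* of size $R$, we mean a polyhedron $Q\supseteq P(m,n)$ that is the projection of a system with $R$ linear inequalities. Equations and auxiliary variables are not counted. We say that $Q$ *$\varepsilon$-enforces* a family $\mathcal F$ of inequalities if no point of $Q$ violates a member of $\mathcal F$ by more than $\varepsilon$, and we let $R_\varepsilon(\mathcal F)$ be the least size of such a formulation. This model covers every cut-generating LP in which the point being separated appears only in the objective.

For polynomially related $m$ and $n$, and fixed $\varepsilon$, our results are as follows.

| Family $\mathcal F$ | $R_\varepsilon(\mathcal F)$ | Tolerance |
|---|---|---|
| replicated 3-cycle, or 3-client | $\Theta(mn^2\min\{m,n\})$ | $0\le\varepsilon<1/2$ |
| replicated circulant | $\Theta(m^2n^2)$ | $0\le\varepsilon<1$ |
| $(p,q)$ with $\lceil p/q\rceil\le K$, for fixed $K\ge2$ | $\Theta((mn)^K)$ | $0\le\varepsilon<1$ |
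| aggregated mixed-integer rounding, $p=2q-1$ | superpolynomial | $\varepsilon=0$ |

The first two lower bounds use only facet-defining inequalities. Moreover, $Q_0$ itself $1/2$-enforces the replicated 3-cycle inequalities and $1$-enforces all $(p,q)$ inequalities. So there is a sharp threshold: improving on these guarantees by any fixed amount costs as much, up to a constant factor, as enforcing the inequalities exactly.

Section 2 reviews earlier work. Section 3 gives the upper bounds, which are largely adaptations of known arguments. Section 4 develops a lower bound on non-negative rank that loses only a constant factor, and Section 5 applies it to the SPLP. Section 6 lists some open questions.

Throughout, $[k]=\{1,\dots,k\}$, $y(S)=\sum_{i\in S}y_i$ and $x(E)=\sum_{\{i,j\}\in E}x_{ij}$. *Polynomially related* means that $m,n\to\infty$ with $m\le n^\kappa$ and $n\le m^\kappa$, for a fixed $\kappa\ge1$. Hidden constants may depend on $\kappa$, $K$ and $\varepsilon$.

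## 2 Literature Review

### 2.1 Valid inequalities

Let $1<q<p$, with $r=p\bmod q$ non-zero. Take a set $T$ of $p$ clients, a set $S$ of at least $\lceil p/q\rceil$ facilities, and a set $E$ of edges between $S$ and $T$ in which every facility of $S$ has degree $q$. For $j\in T$, put $z_j=1-\sum_{i:\{i,j\}\in E}x_{ij}$, so that $z(T)=p-x(E)$. The *$(p,q)$ inequality* of Aardal [1] can then be written as

$$y(S)+z(T)\ \ge\ \lceil p/q\rceil,\tag{2}$$

and the *aggregated mixed-integer rounding* (AMIR) inequality (see [11]) as

$$r\,y(S)+z(T)\ \ge\ r\lceil p/q\rceil.\tag{3}$$

They coincide when $r=1$. On $Q_0$ we have $q\,y(S)\ge x(E)$, and hence

$$y(S)+z(T)\ \ge\ \big(p+(q-1)z(T)\big)/q.\tag{4}$$

This justifies the claims about $Q_0$ in the introduction.

Suppose that $T$ is cyclically ordered, and that the neighbourhoods of the facilities in $S$ are exactly the $p$ intervals of length $q$, with repetitions allowed. Then (2) is a *replicated circulant* inequality [7, 9]. It defines a facet when $q=p-1$ (see [11]). The cases $q=2$ and $(p,q)=(3,2)$ give the *replicated odd cycle* and *replicated 3-cycle* inequalities.

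Finally, take three clients $j_1,j_2,j_3$ and disjoint facility sets $S_{12},S_{13},S_{23},S_{123}$. The *3-client* inequality [7] is

$$2\sum_{1\le a<b\le3}\ \sum_{i\in S_{ab}}(x_{ij_a}+x_{ij_b}-y_i)+\sum_{i\in S_{123}}(x_{ij_1}+x_{ij_2}+x_{ij_3}-y_i)\ \le\ 2.\tag{5}$$

When $S_{123}$ is empty, this is twice a replicated 3-cycle inequality. Further families can be found in [12].

### 2.2 Separation

In [11], the 3-client inequalities are separated in $O(mn^3)$ time. A superclass of the replicated circulant inequalities is separated by $n$ disjunctive LPs, each with $O(m^2n)$ constraints. The $(p,q)$ and AMIR inequalities are treated when $T$ or $S$ is fixed. See [13] for a later paper on separation for the SPLP.

Lower bounds on formulations apply to such LPs, for the following reason. A cut-generating LP maximises $\alpha\cdot(x^*,y^*)-\beta$ over a fixed non-empty polyhedron, whose points yield valid inequalities $\alpha\cdot(x,y)\le\beta$. Suppose that it has $R$ inequality constraints, including sign constraints. It finds no violated inequality exactly when its dual has a solution of value at most zero. The dual consists of $R$ sign constraints and of equations with $(x^*,y^*)$ on the right-hand side. So the points that pass the test make up a formulation of size $R+1$. For a list of LPs, one intersects these formulations.

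### 2.3 Extended formulations

Bienstock and Zuckerberg [4] constructed polynomial-size formulations implying all inequalities of bounded "pitch" for set covering. Fiorini, Huynh and Weltge [10] reduced the size to $2n(mn)^K$, for pitch $K$ and an $m\times n$ matrix. Conforti, Di Summa and Faenza [8] showed that, for certain pairs of polytopes, the number of extra variables in Balas's formulation [2] is optimal in order among formulations of polynomial size. A near-cubic size bound for the spanning tree polytope has recently been announced [20]. We know of no earlier bound above $\Omega(mn)$ for the first three rows of our table.

Our lower bounds use the non-negative rank, $\operatorname{rank}_+$, of a slack matrix [5, 19]. The idea of reducing it to a question about functions of few coordinates is due to Chan *et al.* [6], and was developed in [15, 16, 17]. The closest precedent for Section 4 is Section 7 of Lee, Raghavendra and Steurer [17]. The bounds of this kind known to us lose at least logarithmic factors. Ours loses a constant, and it keeps separate exponents for $m$ and $n$. We also use the hyperplane separation method (see [18]). The counting in Lemma 2 is in the spirit of arguments of Rothvoss [18] and of Göös, Jain and Watson [14].

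## 3 Upper Bounds via Disjunctive Arguments

Iterating the multiple-choice disjunctions used in [11], define

$$Q_{h+1}=\bigcap_{j\in J}\operatorname{conv}\Big(\bigcup_{i\in I}\{(x,y)\in Q_h: x_{ij}=1\}\Big).$$

Clearly $P(m,n)\subseteq Q_{h+1}\subseteq Q_h$. By Balas's theorem [2], if $Q_h$ can be described with size $R$, then $Q_{h+1}$ can be described with size $mn(R+1)$. So $Q_{K-1}$ is a formulation of size $O((mn)^K)$.

The next proposition adapts the pitch argument of [4, 10].

**Proposition 1** *If an instance has non-negative integer costs and optimum at least $K$, then every point of $Q_{K-1}$ has cost at least $K$. In particular, $Q_{K-1}$ satisfies all $(p,q)$ inequalities with $\lceil p/q\rceil\le K$.*

**Proof.** The cost of a partial assignment $F\subseteq I\times J$ is the sum of its assignment costs and the opening costs of the facilities it uses. We prove the following by induction on $h$: if $F$ costs at least $K-1-h$, then every point of $Q_h$ with $x_{ij}=1$ on $F$ costs at least $K$.

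This is clear if $F$ costs at least $K$. Otherwise, there is an unassigned client $j$ such that adding any pair $(i,j)$ raises the cost of $F$ by at least 1. Indeed, if there were none, $F$ could be completed for free. When $h=0$, the constraints $\sum_ix_{ij}=1$ and $x_{ij}\le y_i$ show that the point costs at least 1 more than $F$, as required. When $h>0$, the point is a convex combination of points of $Q_{h-1}$ that assign $j$ integrally. Each of them still equals 1 on $F$, so the induction hypothesis applies to it.

Taking $F=\emptyset$ gives the first statement. For the second, note that on $Q_0$ the left-hand side of (2) is an objective function with 0-1 costs. □

The first part of the next proposition is Proposition 8 of [11].

**Proposition 2** *The polytope $Q_1$ satisfies all replicated circulant inequalities. It also satisfies all 3-client inequalities, as does another formulation of size $O(mn^3)$.*

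**Proof.** Take a replicated circulant inequality and a client $j\in T$. It suffices to consider a point of $Q_0$ with $x_{ij}=1$ for some $i$. If $\{i,j\}\notin E$, then $z(T)\ge1$, and (4) gives (2). Otherwise, number $T$ cyclically so that $i$ is adjacent to $1,\dots,q$. Consider the clients $dq+1$, for $1\le d<\lceil p/q\rceil$. Their neighbourhoods are disjoint and avoid $i$. For each of them, its $z$-value and the $y$-values of its neighbours sum to at least 1. Adding $y_i=1$ gives (2).

Now fix three clients $j_1,j_2,j_3$. Let $v_i$ be the maximum of 0 and the four possible contributions of facility $i$ to the left-hand side of (5). All inequalities (5) for this triple follow from $\sum_iv_i\le2$.

Consider a point of $Q_0$ with $x_{i_0j_1}=1$, and assume by symmetry that $x_{i_0j_2}\ge x_{i_0j_3}$. Then $v_{i_0}\le2x_{i_0j_2}$. For $i\ne i_0$, we have $v_i\le2\max\{0,x_{ij_2}+x_{ij_3}-y_i\}\le2x_{ij_2}$. Hence $\sum_iv_i\le2$. By convexity, this holds on all of $Q_1$. It can also be imposed directly, using $O(m)$ variables and inequalities for each triple. □

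## 4 A General-Purpose Lower Bound

### 4.1 Configurations and terms

Fix $k$ *slots*, $p$ *positions* and a finite set $\Lambda$ of *labels*. A *configuration* $\omega=(\ell,\tau)$ gives each slot $s\in[k]$ a label $\ell_s\in\Lambda$, and sends each position $t\in[p]$ to a slot $\tau_t\in[k]$. Later, slots will stand for the open facilities of a solution, and positions for the clients in $T$.

A *term of type $(a,b)$* is the 0-1 function which tests whether $a$ given coordinates of $\ell$, and $b$ given coordinates of $\tau$, have prescribed values. We say that it *fixes* those coordinates. Let $\mathcal H$ be a finite non-empty set of pairs of non-negative integers. A term or type is *heavy* if the type is componentwise at least some member of $\mathcal H$, and *light* otherwise.

Given a function $g\ge0$ on configurations and positive integers $M,N$, we define a matrix $G$ as follows.

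- A row is a pair $(\mathbf j,L)$, with $\mathbf j\in[N]^p$ and $L\in\Lambda^{[k]\times[M]}$.
- A column is a pair $(\mathbf i,\Theta)$, with $\mathbf i\in[M]^k$ and $\Theta\in[k]^{[p]\times[N]}$.
- The entry is $g(\omega)$, where $\omega$ is given by $\ell_s=L(s,i_s)$ and $\tau_t=\Theta(t,j_t)$.

If $g$ is a term of type $(a,b)$, then $G$ is a sum of $M^aN^b$ non-negative matrices of rank one. We will show that, up to a constant factor, the best factorisation of $G$ always comes from writing $g$ as a combination of terms. We need a standard entropy lemma (compare [6]).

**Lemma 1** *Let $\Sigma$ and $V$ be finite sets, and let $X$ be uniform on a subset of $\Sigma^V$ of density at least $2^{-u}$. For any $k\ge1$ and $\eta>0$, there is a set $W\subseteq V$, with $|W|\le2ku/\eta^2$, that has the following property. Whenever $|C|\le k$, replacing the coordinates of $X_C$ outside $W$ by independent uniform symbols changes the law of $X_C$ by at most $\eta$ in the 1-norm.*

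**Proof.** Let $H$ denote entropy, in natural units. The function $W\mapsto|W|\ln|\Sigma|-H(X_W)$ is non-decreasing and takes values in $[0,u]$. Start with $W=\emptyset$. While the function can be raised by more than $\eta^2/2$ by adding at most $k$ coordinates to $W$, add them. This takes at most $2u/\eta^2$ steps. At the end, the relative entropy of the original law of $X_C$ with respect to the modified law is

$$|C\setminus W|\ln|\Sigma|-H(X_{C\setminus W}\mid X_{C\cap W})\ \le\ |C\setminus W|\ln|\Sigma|-H(X_{C\setminus W}\mid X_W)\ \le\ \eta^2/2.$$

Pinsker's inequality completes the proof. □

**Theorem 1** *Suppose that $g\ge0$ is not a non-negative combination of light terms. Then there is a constant $c>0$, independent of $M$ and $N$, such that*

$$\operatorname{rank}_+(G)\ \ge\ c\,\nu,\qquad\text{where }\ \nu=\min_{(a,b)\in\mathcal H}M^aN^b.$$

**Proof.** By Farkas' lemma, there is a function $\varphi$ on configurations, with $|\varphi|\le1$, such that $\sum_\omega\varphi(\omega)\gamma(\omega)\ge0$ for every light term $\gamma$, and $\sum_\omega\varphi(\omega)g(\omega)<0$. Draw a row and a column independently and uniformly, and note that $\omega$ is then uniform. Choose $\eta\in(0,1)$ so small that $\psi=\varphi+3\eta$ satisfies $\mathbb E[\psi(\omega)g(\omega)]=-\delta<0$.

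We claim that there is a constant $C$ such that, for all sets $\mathcal A$ of rows and $\mathcal B$ of columns,

$$\mathbb E\big[\psi(\omega)\,1_{\mathcal A}\,1_{\mathcal B}\big]\ \ge\ -C/\nu.\tag{6}$$

The theorem follows from this. Suppose that $G$ is a sum of $R$ non-negative matrices of rank one. Each equals $\max g$ times the outer product of two vectors with entries in $[0,1]$. By bilinearity, (6) extends to such vectors. Summing gives $-\delta\ge-RC(\max g)/\nu$.

We now prove (6). Let $\alpha(\mathbf j)$ be the density of $\{L:(\mathbf j,L)\in\mathcal A\}$, and $\beta(\mathbf i)$ the density of $\{\Theta:(\mathbf i,\Theta)\in\mathcal B\}$. When both are positive, let $\Psi(\mathbf i,\mathbf j)$ be the mean of $\psi(\omega)$, for $L$ and $\Theta$ drawn independently and uniformly from these two sets. For integers $u,v\ge1$, put

$$\mathcal J_u=\{\mathbf j:2^{-u}<\alpha(\mathbf j)\le2^{1-u}\},\qquad \mathcal I_v=\{\mathbf i:2^{-v}<\beta(\mathbf i)\le2^{1-v}\}.$$

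The left-hand side of (6) is the sum, over $u$ and $v$, of

$$\Delta_{uv}=M^{-k}N^{-p}\sum_{(\mathbf i,\mathbf j)\in\mathcal I_v\times\mathcal J_u}\alpha(\mathbf j)\,\beta(\mathbf i)\,\Psi(\mathbf i,\mathbf j).$$

Fix $u$ and $v$. For each $\mathbf j\in\mathcal J_u$, Lemma 1 applied to $L$ gives a set $W_{\mathbf j}\subseteq[k]\times[M]$ of size at most $2ku/\eta^2$. For each $\mathbf i\in\mathcal I_v$, the same lemma applied to $\Theta$, with $p$ in place of $k$, gives a set $W'_{\mathbf i}\subseteq[p]\times[N]$ of size at most $2pv/\eta^2$. Give the pair $(\mathbf i,\mathbf j)$ the type

$$\Big(\big|\{s:(s,i_s)\in W_{\mathbf j}\}\big|,\ \big|\{t:(t,j_t)\in W'_{\mathbf i}\}\big|\Big).$$

Suppose that this type is light. Since $L$ and $\Theta$ are independent, the law of $\omega$ is within $2\eta$ of a law whose mass function depends only on the coordinates just counted. That mass function is a non-negative combination of light terms. Hence $\Psi(\mathbf i,\mathbf j)\ge-2\eta+3\eta=\eta$. For pairs of heavy type, we use $\Psi\ge-1$.

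The weights $\alpha\beta$ vary by a factor of at most 4 over $\mathcal I_v\times\mathcal J_u$. So $\Delta_{uv}\ge0$ if at most a fraction $\eta/5$ of these pairs have heavy type. Otherwise, there is some $(a,b)\in\mathcal H$ such that a fraction at least $\theta=\eta/(5|\mathcal H|)$ of the pairs have type at least $(a,b)$. In particular, $a\le k$ and $b\le p$.

For each $\mathbf j$, at most $|W_{\mathbf j}|^aM^{k-a}$ vectors $\mathbf i$ give a type with first component at least $a$. A symmetric statement holds for each $\mathbf i$. Therefore

$$\theta|\mathcal I_v|\le(2ku/\eta^2)^kM^{k-a},\qquad\theta|\mathcal J_u|\le(2pv/\eta^2)^pN^{p-b}.$$

In both cases, then, $\Delta_{uv}\ge-C'2^{-u-v}u^kv^p/\nu$ for a constant $C'$. The sum of $2^{-u-v}u^kv^p$ over all $u,v\ge1$ converges, which proves (6). □

### 4.2 From configurations to plant location

Fix $p$, $q$ and $r$ as in Subsection 2.1, and fix $k$. From now on, $\Lambda$ consists of $\emptyset$ and all $q$-subsets of $[p]$. Define

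$$Y=|\{s:\ell_s\ne\emptyset\}|,\qquad Z=|\{t:t\notin\ell_{\tau_t}\}|,\qquad\sigma=rY+Z-r\lceil p/q\rceil.$$

**Proposition 3** *Fix $\varepsilon\ge0$, and suppose that $\sigma+\varepsilon$ is not a non-negative combination of light terms. For large $m$ and $n$, if a formulation of size $R$ $\varepsilon$-enforces the inequalities (3) with parameters $p,q$, then*

$$R+1=\Omega\Big(\min_{(a,b)\in\mathcal H}m^an^b\Big).$$

*When $q=p-1$, it is enough that it $\varepsilon$-enforces the replicated circulant inequalities with these parameters.*

**Proof.** Reserve one facility for each $q$-subset of $[p]$. Let $M=\lfloor(m-|\Lambda|)/k\rfloor$ and $N=\lfloor n/p\rfloor$. Identify $[k]\times[M]$ with a set of unreserved facilities, and $[p]\times[N]$ with a set of clients.

A row $(\mathbf j,L)$ defines an inequality (3), with $T=\{(t,j_t):t\in[p]\}$. Facility $(s,i)$ has label $L(s,i)$, each reserved facility is labelled with its own subset, and all other facilities have label $\emptyset$. The set $S$ consists of the facilities with non-empty labels. A facility is adjacent to $(t,j_t)$ when its label contains $t$. If $q=p-1$, then every $q$-subset is a cyclic interval and each occurs, so this is a replicated circulant inequality.

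A column $(\mathbf i,\Theta)$ defines an integer solution. Open the $k$ facilities $(s,i_s)$. Assign client $(t,j)$ to the open facility with $s=\Theta(t,j)$, and assign any remaining clients to $(1,i_1)$.

For this inequality and this solution, $y(S)=Y(\omega)$ and $z(T)=Z(\omega)$. So the slack is $\sigma(\omega)$, which is non-negative by validity.

The slack plus $\varepsilon$ is an affine function that is non-negative on the formulation. By Farkas' lemma, it is a non-negative combination of the constant 1 and the slacks of the $R$ defining inequalities, modulo the equations. Evaluate this identity at one lift of each integer solution. This shows that the matrix $G$ of $g=\sigma+\varepsilon$ has non-negative rank at most $R+1$. Now apply Theorem 1. □

## 5 Lower Bounds for Specific Families

It remains to show that certain functions $\sigma+\varepsilon$ need heavy terms. These are finite statements, in which $m$ and $n$ play no part.

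### 5.1 Replicated circulant and $(p,q)$ inequalities

**Lemma 2** *Fix integers $K,D\ge2$ and $\varepsilon\in[0,1)$, and let $\mathcal H=\{(K,K),(D,0),(0,D)\}$. There are $k$ and $q$ such that, with $p=(K-1)q+1$, the function $\sigma+\varepsilon$ is not a non-negative combination of light terms.*

**Proof.** Put $h=K-1$, choose an integer $w\ge h4^D/(1-\varepsilon)$, and let $q=hw+1$. Here $\sigma=Y+Z-K$, so $\sigma+\varepsilon\le k+p$. Partition $[p]$ into a set $U$ of size $q$ and sets $B_1,\dots,B_h$ of size $q-w\ge1$.

Suppose that $\sigma+\varepsilon$ is a non-negative combination of light terms, and call the coefficients *weights*. We will show that this fails for large $k$.

*Test configurations.* Choose a partition $U=A_1\cup\dots\cup A_h\cup\{\mu\}$ with each $|A_d|=w$, and distinct slots $s_0,s_1,\dots,s_h\in\{2,\dots,k\}$. These choices define a *test configuration* $\omega$:

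- For $d\in[h]$, slot $s_d$ has label $A_d\cup B_d$, and the positions in that set are sent to $s_d$.
- Slot $s_0$ has label $U$, and all remaining slots have label $\emptyset$.
- Position $\mu$ is sent to slot 1.

The $K$ non-empty labels are distinct. We have $Y=K$ and $Z=1$, so the terms true at $\omega$ have total weight $1+\varepsilon$.

Erasing the label of $s_0$ makes $\sigma$ zero. Hence the terms that are true at $\omega$ and do not fix $\ell_{s_0}$ have weight at most $\varepsilon$. Sending $\mu$ to $s_0$ also makes $\sigma$ zero, so the same holds for those that do not fix $\tau_\mu$. Call a term *critical* for $\omega$ if it is true at $\omega$ and fixes both $\ell_{s_0}$ and $\tau_\mu$. The critical terms have weight at least $1-\varepsilon$.

Suppose that a critical term fixed, for every $d\in[h]$, both $\ell_{s_d}$ and some position in $A_d\cup B_d$. Its type would then be at least $(K,K)$. So every light critical term satisfies one of the following, for some $d\in[h]$:

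(i) it does not fix $\ell_{s_d}$;

(ii) it fixes $\ell_{s_d}$, but no position in $A_d\cup B_d$.

For fixed $d$, we bound the average weight of each kind over all test configurations.

*Kind (i).* Put two test configurations in the same class if they agree on $s_1,\dots,s_h$ and on all $A_{d'}$ with $d'\ne d$. Within a class, the set $V=A_d\cup\{\mu\}$ is constant, and a member is determined by $\mu\in V$ and $s_0$. The class therefore has $(w+1)(k-h-1)$ members. A term is critical for at most one of them, since its requirements $\tau_\mu=1$ and $\ell_{s_0}=U$ identify the member.

Take any member and modify it at random. Send each position of $V$ to slot 1 or slot $s_d$. Give each slot outside $\{1,s_1,\dots,s_h\}$ the label $\emptyset$ or $U$. All choices are uniform and independent. Apart from $\ell_{s_d}$, the unmodified coordinates are constant over the class. So a light term of kind (i), for any member, is true with probability at least $4^{-D}$. As $\sigma+\varepsilon\le k+p$, these terms have total weight at most $4^D(k+p)$.

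*Kind (ii).* Now put two test configurations in the same class if they differ only in the choice of $s_0$ and $s_d$. There are $k-h$ slots available for these two roles, so a class has $(k-h)(k-h-1)$ members. A term is of kind (ii) for at most one member, because it fixes the labels of both $s_0$ and $s_d$.

Take any member, and give each of the $k-h$ available slots an independent uniform label from $\{\emptyset,\ U,\ A_d\cup B_d\}$. Apart from the positions in $A_d\cup B_d$, the unmodified coordinates are constant over the class. So a light term of kind (ii), for any member, is true with probability at least $3^{-D}$. These terms have total weight at most $3^D(k+p)$.

Averaging over all test configurations, and summing over $d$, we obtain

$$1-\varepsilon\ \le\ h\left(\frac{4^D(k+p)}{(w+1)(k-h-1)}+\frac{3^D(k+p)}{(k-h)(k-h-1)}\right).$$

As $k\to\infty$, the right-hand side tends to $h4^D/(w+1)<1-\varepsilon$. This is a contradiction. □

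**Theorem 2** *Let $m$ and $n$ be polynomially related, and fix $\varepsilon\in[0,1)$.*

*(a) For each fixed $K\ge2$, the $(p,q)$ inequalities with $\lceil p/q\rceil\le K$ have $R_\varepsilon=\Theta((mn)^K)$.*

*(b) The replicated circulant inequalities have $R_\varepsilon=\Theta(m^2n^2)$. The same is true of their facet-defining subfamily with $q=p-1$.*

**Proof.** The upper bounds are Propositions 1 and 2. For the lower bounds, take $D\ge K(1+\kappa)$, so that $\min\{m,n\}^D\ge(mn)^K$. Now combine Lemma 2 with Proposition 3, noting that $r=1$. When $K=2$, Lemma 2 gives $q=p-1$, which yields (b). □

Part (a) can be restated in terms of LP bounds. Since adding the assignment equations does not increase size, any formulation of size $o((mn)^K)$ gives a bound below $K-\varepsilon$ on some instance with 0-1 costs and optimum at least $K$. By Proposition 1, size $O((mn)^K)$ is enough to give a bound of at least $K$ on all such instances.

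### 5.2 Replicated 3-cycle and 3-client inequalities

Lemma 2 needs $p$ to be large. For $p=3$, we construct a separating functional directly.

**Lemma 3** *Let $p=3$ and $q=2$. Fix $D\ge2$ and $\varepsilon\in[0,1/2)$, and let $\mathcal H=\{(2,2),(1,3),(D,0)\}$. For large $k$, the function $\sigma+\varepsilon$ is not a non-negative combination of light terms.*

**Proof.** We build a signed measure on configurations that is non-negative on every light term and negative on $\sigma+\varepsilon$.

For each pair $e=\{t,t'\}$ of positions, with third position $t''$, define a probability distribution $\pi_e$ as follows. Choose distinct slots $s,s'$ uniformly.

- With probability $1/2$, give $s$ the label $e$, and send both $t$ and $t'$ to $s$.
- Otherwise, give $s$ and $s'$ the labels $\{t,t''\}$ and $\{t',t''\}$, send $t$ to $s$, and send $t'$ to $s'$.

All other labels are empty, and $\tau_{t''}$ is uniform and independent of everything else.

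For a position $t$, obtain $\pi_t$ by averaging the two distributions $\pi_e$ with $t\in e$, and then resampling the other two positions uniformly and independently. Obtain $\pi_\emptyset$ from $\pi_{12}$ by resampling all three positions. We record two facts about any fixed slot $s$.

- Under all seven distributions, $\ell_s$ equals each non-empty label with probability $1/(2k)$.
- The law of $(\ell_s,\tau_t)$ is the same under $\pi_t$ and under both $\pi_e$ with $t\in e$. Indeed, $\tau_t$ is uniform. If $\tau_t=s$, then $\ell_s$ is uniform on the two labels containing $t$. If not, then $\ell_s$ is $[3]\setminus\{t\}$ with probability $1/(2(k-1))$, and is otherwise empty.

For $A\subseteq[3]$, let $\rho_A$ be the distribution in which all labels are empty, the positions in $A$ go to one common uniform slot, and the other positions are uniform and independent. Put

$$\Phi=\Big(\sum_e\pi_e-\sum_t\pi_t+\pi_\emptyset\Big)+\Big(\tfrac12\rho_{123}-\tfrac12\sum_e\rho_e+\rho_\emptyset\Big).$$

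The total mass is 1. The second bracket has zero marginal on $(\ell,\tau_t,\tau_{t'})$ for any two positions $t,t'$. We consider the three sorts of light term.

*Terms with $b=2$ and $a\le1$.* On the coordinates $(\ell_s,\tau_1,\tau_2)$, the two facts show that $\pi_{13}$ cancels $\pi_1$, $\pi_{23}$ cancels $\pi_2$, and $\pi_\emptyset$ cancels $\pi_3$. So $\Phi$ has the same marginal there as $\pi_{12}$. The other pairs are similar, and hence $\Phi$ is non-negative on these terms. Moreover, $Y$ and $Z$ are sums of functions of pairs $(\ell_s,\tau_t)$. We therefore get $\Phi(Y)=3/2$ and $\Phi(Z)=0$, so that $\Phi(\sigma)=-1/2$.

*Terms with $b=3$ and $a=0$.* Let $\delta_e$ be uniform on those $\tau$ that send the two positions of $e$ to different slots. On $\tau$, the distribution $\pi_e$ has marginal $(\rho_e+\delta_e)/2$. So $\Phi$ has marginal

$$\tfrac12\sum_e\delta_e+\tfrac12\rho_{123}-\rho_\emptyset.$$

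The last summand has mass $k^{-3}$ at each $\tau$. A non-constant $\tau$ has mass at least $k^{-3}$ under at least two of the $\delta_e$. A constant $\tau$ has mass $1/k$ under $\rho_{123}$. Hence the marginal is non-negative.

*Terms with $b\le1$ and $a<D$.* Say that the term $\gamma$ fixes the labels of a set $C$ of slots, and no position other than 1. Since $(\pi_{12}+\pi_{13})(\gamma)=2\pi_1(\gamma)$, we have

$$\Phi(\gamma)\ \ge\ (\pi_{23}-\pi_2-\pi_3+\pi_\emptyset)(\gamma).$$

Under each of these four distributions, $\tau_1$ is uniform and independent of the labels. At most two labels are non-empty, and the probability that two non-empty labels lie in $C$ is at most $\theta=D^2/(k(k-1))$. The probability that the label requirements of $\gamma$ hold therefore lies in

$$\Big[1-\tfrac{3|C|}{2k},\ 1-\tfrac{3|C|}{2k}+\theta\Big],\qquad\Big[\tfrac1{2k}-\theta,\ \tfrac1{2k}\Big],\qquad\text{or}\qquad[0,\theta],$$

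according as $\gamma$ requires zero, one, or several non-empty labels. It follows that $\Phi(\gamma)\ge-2\theta k^{-b}$.

The uniform distribution $\upsilon$ on configurations gives such a term probability at least $4^{-D}k^{-b}$. So $\Phi'=\Phi+2\theta4^D\upsilon$ is non-negative on every light term. Finally, $\sigma+\varepsilon\le k+2$, and hence

$$\Phi'(\sigma+\varepsilon)\ \le\ -\tfrac12+\varepsilon+2\theta4^D(k+2).$$

This is negative for large $k$. □

**Theorem 3** *Let $m$ and $n$ be polynomially related, and fix $\varepsilon\in[0,1/2)$. Both the replicated 3-cycle inequalities and the 3-client inequalities have $R_\varepsilon=\Theta(mn^2\min\{m,n\})$.*

**Proof.** Proposition 2 gives formulations of sizes $O(m^2n^2)$ and $O(mn^3)$. Lemma 3 and Proposition 3 give the lower bound $\Omega(\min\{m^2n^2,\,mn^3,\,m^D\})$ for the replicated 3-cycle inequalities, and hence also for (5). Take $D\ge2(1+\kappa)$. □

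Thus, when $m\le n$, the three-client case already forces the full size $\Theta(m^2n^2)$. The replicated odd cycle inequalities lie between the replicated 3-cycle and replicated circulant inequalities. So they too need size $\Theta(m^2n^2)$ when $m\le n$, under the hypotheses of Theorem 3.

### 5.3 AMIR inequalities

Our last result shows that Proposition 1 has no analogue for the AMIR inequalities, even when $\lceil p/q\rceil=2$.

**Theorem 4** *For every fixed $D\ge2$, the AMIR inequalities with $p=2q-1$ have $R_0=\Omega(\min\{m,n\}^D)$ as $m,n\to\infty$. In particular, $R_0$ is superpolynomial when $m$ and $n$ are polynomially related.*

**Proof.** Take $k=q=D$, $p=2D-1$ and $\mathcal H=\{(D,0),(0,D)\}$. Then $r=D-1$ and $\sigma=rY+Z-2r$. Let $\omega$ be a configuration in which all labels are empty, so that $\sigma(\omega)=1$.

Consider a light term that is true at $\omega$. It leaves unfixed the label of some slot $s$, and some set $A$ of $D$ positions. Give $s$ the label $A$, and send the positions of $A$ to $s$. The term remains true, but now $Y=1$ and $Z=r$, so $\sigma=0$. The term must therefore have weight zero in any non-negative combination equal to $\sigma$. As $\sigma(\omega)>0$, light terms do not suffice. Proposition 3 gives the result. □

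## 6 Conclusion

For polynomially related $m$ and $n$, the disjunctive LPs of [11] for the replicated circulant inequalities have optimal size, up to a constant factor. Iterating the same disjunctions is optimal for the $(p,q)$ inequalities at each fixed value of $\lceil p/q\rceil$. Some relation between $m$ and $n$ is needed, since a disjunction over all sets of open facilities describes $P(m,n)$ with size $O(2^mmn)$.

These results are asymptotic, and the constants in the lower bounds are very small. They concern LP size rather than running time. In particular, they do not rule out faster combinatorial routines, or LPs whose feasible regions are built from the support of the point being separated.

We leave three questions open. The first is the optimal size for the replicated odd cycle inequalities when $m$ is much larger than $n$, where our bounds are $\Omega(mn^3)$ and $O(m^2n^2)$. The second is the optimal size for odd cycle and circulant inequalities without replication, to which Proposition 3 does not apply. The third is whether semidefinite formulations can be substantially smaller.
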